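\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Tight Query Bounds for Smooth Quantum Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth booster needs its weak learner to succeed only on distributions that give each of the $m$ training examples probability at most $1/(\kappa m)$. Izdebski and de Wolf gave a quantum smooth booster whose cost depends on $m$ through an additive $\sqrt m$ term, and Abbas et al.\ removed that term. We consider a black-box weak learner that measures $W$ quantum examples and is promised to have advantage $\gamma$ on smooth distributions only. We show that reaching empirical error $1/3$ then takes $\Theta(\sqrt{\kappa Wm}/\gamma)$ queries to a sample of distinct points that is accessed by index. This holds for $\kappa\leq1/16$, $\gamma\leq1/4$, domain size at least a large constant times $m/\kappa$, and $W$ between roughly $1/\kappa$ and $\kappa\gamma^2m$. The lower bound applies to every booster that makes at most $e^{c\kappa W}$ calls to the weak learner, for a constant $c>0$. It rests on a new tail bound for many-copy index erasure. That bound also shows that the two earlier boosters, as described, cannot meet their stated running times when their weak learner needs quantum examples.
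\end{abstract}

\section{Introduction}

\subsection{Smooth boosting}

Suppose we hold a sample $S=((x_1,y_1),\ldots,(x_m,y_m))$ of points with labels in $\{-1,1\}$. A \emph{weak learner} receives $W$ examples drawn from a distribution $D$ over the sample, and returns a hypothesis whose error under $D$ is at most $1/2-\gamma$. A \emph{booster} calls the weak learner on a sequence of distributions and combines the answers into a hypothesis that is right on most of $S$. Throughout this paper the goal is error at most $1/3$ on $S$.

A distribution is \emph{$\kappa$-smooth} if no example has probability above $1/(\kappa m)$. Servedio's SmoothBoost~\cite{Ser03} reaches error $1/3$ with $O(1/\gamma^2)$ calls, all on $\kappa$-smooth distributions for a constant $\kappa$. It can therefore use weak learners that come with no guarantee on other distributions. This is one of the main reasons to boost smoothly; see Blanc et al.~\cite{BHKT24} for a discussion. Classically the weaker promise costs SmoothBoost nothing. With rejection sampling and an estimated stopping rule, it reads only $\tilde O(W/\gamma^2)$ entries of the sample, however large $m$ is.

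\subsection{Smooth quantum boosting}

A \emph{quantum} weak learner receives $W$ copies of the quantum example
\begin{equation}\label{eq:example}
\ket D=\sum_{i=1}^m\sqrt{D_i}\,\ket{x_i,y_i}.
\end{equation}
The booster must build these states using queries, which return $(x_i,y_i)$ on input $i$ and can be made in superposition. Arunachalam and Maity~\cite{AM20} gave the first quantum speed-up for boosting such learners. Izdebski and de Wolf~\cite{IdW20} improved it by quantizing SmoothBoost, and Abbas, Chen, Nguyen and de Wolf~\cite{ACNW25} improved it again with QuantumBoost, another smooth booster. For constant error, the stated costs of the last two algorithms are
\begin{equation}\label{eq:previous}
\tilde O\left(\frac{W+\sqrt m}{\gamma^4}\right)\qquad\text{and}\qquad\tilde O\left(\frac{W}{\gamma^4}\right).
\end{equation}
The $\sqrt m$ is the origin of the square-root dependence on the VC-dimension in~\cite{IdW20}.

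Both algorithms use smoothness to prepare $\sum_i\sqrt{D_i}\ket i$ cheaply, and then query the sample to obtain~\eqref{eq:example}; see \cite[Section~4.1]{IdW20} and \cite[Section~2.4]{ACNW25}. However, a query produces $\sum_i\sqrt{D_i}\ket i\ket{x_i,y_i}$. Discarding the index leaves only a classical example. To get a quantum example one has to \emph{erase} the index. We ask what this costs when many examples are needed, and whether a cleverer booster can avoid the cost.

\subsection{Our results}

Consider a quantum weak learner that is given as a black-box measurement, and that is promised to work on $\kappa$-smooth distributions only. We prove that the number of queries to the sample needed to boost it is
\begin{equation}\label{eq:main}
\Theta\left(\frac{\sqrt{\kappa Wm}}{\gamma}\right).
\end{equation}
Here $\kappa\leq1/16$, $\gamma\leq1/4$, the sample points are distinct elements of a domain of size $n\geq Cm/\kappa$, and
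\[
W\geq C\ln(1/\gamma)/\kappa,\qquad W\ln^2(W/\gamma)\leq c\kappa\gamma^2m,
\]
for absolute constants $c,C>0$. The lower bound (Theorem~\ref{th:lower}) lets the booster feed arbitrary states to the weak learner, combine the hypotheses in any way, and make up to $e^{c\kappa W}$ calls. The upper bound (Theorem~\ref{th:upper}) uses $O(1/\gamma^2)$ calls. So for these weak learners the $\sqrt m$ in~\eqref{eq:previous} cannot be removed, and it must in fact be multiplied by $\sqrt W$.

The restriction to smooth distributions is essential for the lower bound. If the weak learner works on all distributions, then the query count of our upper bound is independent of $m$. Thus only one of the following four cases has a query cost that must grow with the sample.
\begin{center}
\begin{tabular}{l|cc}
 & promise on all distributions & promise on $\kappa$-smooth ones\\ \hline
classical examples & $\tilde O(W/\gamma^2)$ & $\tilde O(W/\gamma^2)$\\
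quantum examples & $\tilde O(W/\gamma^2)$ & $\Theta(\sqrt{\kappa Wm}/\gamma)$
\end{tabular}
\end{center}

The main technical result is a tail bound (Theorem~\ref{th:tail}). Let an algorithm make $q$ queries to $m$ random distinct points from a domain of size $n\geq2m$, and output $N$ registers. Test each register against the uniform superposition over the $m$ points. We show that the number of tests passed is
\[
O\left(1+\frac{q^2+N^2}{m}+\frac{Nm}{n}\right),
\]
with an exponentially decaying tail beyond that.

This also determines the cost of the examples themselves (Theorem~\ref{th:examples}). For $C/\kappa\leq N\leq c\kappa m$ and $n\geq Cm/\kappa$, preparing $N$ quantum examples of $\kappa$-smooth distributions takes $\Omega(\sqrt{\kappa Nm})$ queries. This is so even if the distributions are chosen adaptively and fidelity $e^{-c\kappa N}$ only has to be exceeded. In particular, the first iteration of either algorithm in~\eqref{eq:previous} needs $\Omega(\sqrt{Wm})$ queries to produce its quantum examples, whatever is promised about the weak learner. For constant $\gamma$ and $W=\sqrt m$ this is $\Omega(m^{3/4})$, while the stated costs are $\tilde O(\sqrt m)$.

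The bounds~\eqref{eq:previous} are unaffected for weak learners that use classical examples. They are also unaffected if the model is extended by a reverse lookup $x_i\mapsto i$, for instance by assuming that the sample is sorted.

\subsection{Related work}

Preparing one uniform quantum example is the Index Erasure problem of Shi~\cite{Shi02}. Ambainis, Magnin, Roetteler and Roland~\cite{AMRR11} proved an $\Omega(\sqrt m)$ lower bound for algorithms that must reset their workspace. Lindzey and Rosmanis~\cite{LR20} removed that requirement for domain size $n\geq m^{3\sqrt m}$. This is the closest earlier result. On such huge domains it already rules out a cost per example that is independent of $m$. It does not rule out a total cost of $W+\sqrt m$, and it does not cover distributions chosen by the algorithm. Like those two papers we exploit the symmetric group, but we track high moments of an explicit operator. This is in the spirit of the multiplicative adversary method~\cite{Spa08,AMRR11}. The direct product theorems of that method concern independent inputs, whereas all our copies come from one input.

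Hamoudi~\cite{Ham22} showed that $W$ copies of the index state $\sum_i\sqrt{D_i}\ket i$ cost $\Theta(\sqrt{Wm})$ queries to arbitrary weights. His lower bound comes from searching for the few heavy indices. Ours holds already for the uniform distribution, whose index state is free.

Blanc et al.~\cite{BHKT24} proved that classical smooth boosting has sample overhead $\tilde\Theta(1/\gamma^2)$. Equation~\eqref{eq:main} shows that with quantum weak learners, the black-box overhead in queries is not bounded by any function of $\gamma$ and $\kappa$. Our hard weak learner returns noisy copies of the target, an idea from Freund's lower bound on the number of iterations~\cite{Fre95}. Our upper bound combines known ideas: SmoothBoost, the filtering of quantum examples used by Bshouty and Jackson~\cite{BJ99}, erasure by search~\cite{Shi02}, and sample compression~\cite{LW86}.

\section{Preliminaries}

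\subsection{Samples, weak learners and boosters}

The domain is $[n]=\{1,\ldots,n\}$. A sample $S$ consists of $m$ \emph{distinct} points $x_i\in[n]$ with labels $y_i=f(x_i)$, where $f:[n]\to\{-1,1\}$ is the target function. A \emph{query} maps $\ket{i,b}$ to $\ket{i,b\oplus(x_i,y_i)}$ for $i\in[m]$, and acts as the identity for $i=0$. A distribution $D$ on $[m]$ is $\kappa$-smooth if $D_i\leq1/(\kappa m)$ for all $i$. In that case $\sqrt{D_i}\geq D_i\sqrt{\kappa m}$, so
\begin{equation}\label{eq:overlap}
\frac1{\sqrt m}\sum_{i=1}^m\sqrt{D_i}\geq\sqrt\kappa .
\end{equation}

\begin{definition}
A \emph{$(\gamma,\kappa,W)$-weak learner for $S$} is a POVM on $W$ example registers whose outcomes are hypotheses $h:[n]\to\{-1,1\}$, with the following property. For every $\kappa$-smooth $D$, the outcome on $\ket D^{\otimes W}$ satisfies $\Pr_{i\sim D}[h(x_i)\neq y_i]\leq1/2-\gamma$, except with probability at most $\gamma^2/1000$.
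\end{definition}

The failure probability is chosen to permit a union bound over $O(1/\gamma^2)$ calls. Setting $\kappa=1/m$ gives a weak learner for all distributions on the sample.

\begin{definition}
A \emph{booster} is a quantum algorithm that knows $n,m,\gamma,\kappa,W$, can query $S$, and can call a $(\gamma,\kappa,W)$-weak learner for $S$. In a call it gives up $W$ registers, which may be in any state and entangled with its memory, and receives the truth table of the outcome. The decision to make a call is classical. For every $S$ and every such weak learner, the booster must output with probability at least $2/3$ the truth table of a hypothesis that errs on at most $m/3$ examples of $S$.
\end{definition}

We count queries and calls, both in the worst case. All other computation is free, including evaluations of the weak hypotheses.

\subsection{Helpful known results}

We use the standard Chernoff and Hoeffding bounds; Hoeffding's also holds for sampling without replacement~\cite{Hoe63}. We need three further results.

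\begin{theorem}[SmoothBoost; Theorem~2 and Lemmas~4 and~5 of \cite{Ser03}]\label{th:smoothboost}
Let $0<\gamma<1/2$ and $\theta=\gamma/(2+\gamma)$. For hypotheses $h_1,h_2,\ldots$ define the weights
\[
M^t(x,y)=\min\left\{1,\ (1-\gamma)^{\frac12\sum_{r<t}(h_r(x)y-\theta)}\right\}.
\]
On a given sample, let $\overline{M}^t$ be the average weight and $D^t$ the distribution proportional to the weights. Then $\sign(h_1+\cdots+h_t)$ errs on at most a fraction $\overline M^{t+1}$ of the sample. If each $h_r$ with $r\leq t$ has error at most $1/2-\gamma$ under $D^r$, then $\sum_{r\leq t}\overline M^r<2/(\gamma^2\sqrt{1-\gamma})<3/\gamma^2$.
\end{theorem}

\begin{theorem}[Exact search~\cite{BHMT02}]\label{th:search}
For $1\leq t\leq s$ there is a quantum algorithm that makes $O(\sqrt{s/t})$ queries to a list of $s$ items, and that finds a marked item with certainty if exactly $t$ items are marked.
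\end{theorem}

The \emph{Jucys--Murphy elements} of the group algebra of $S_n$ are the sums of transpositions $J_a=\sum_{b<a}(b\ a)$. The \emph{content} of a box in a Young diagram is its column number minus its row number.

\begin{theorem}[See \cite{Juc74,VO05}]\label{th:jm}
(a) The $J_a$ commute, and every symmetric polynomial in $J_1,\ldots,J_r$ commutes with all of $S_r$. (b) In the irreducible representation of $S_n$ with diagram $\lambda$, the eigenvalues of $J_n$ are the contents of the removable boxes of $\lambda$. (c) This representation has a nonzero vector fixed by $S_{n-m}$ only if the first row of $\lambda$ has at least $n-m$ boxes.
\end{theorem}

\section{Erasing many indices}

In this section $n\geq2m$ and the target $f$ is fixed. Let $x=(x_1,\ldots,x_n)$ be a uniformly random permutation of $[n]$. Its first $m$ entries are the sample points, and $x_*=x_{m+1}$ is a random point outside the sample. Since $f$ is fixed, a query has the form
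\[
O_x=\ket0\bra0\otimes I+\sum_{i=1}^m\ket i\bra i\otimes U_{x_i}
\]
for fixed unitaries $U_z$. An algorithm outputs $N$ registers of dimension $n$ and may leave anything in its workspace. We test each output register with the projector onto
\[
\ket{u_x}=\frac1{\sqrt m}\sum_{i=1}^m\ket{x_i},
\]
and let $K$ be the number of registers that pass. Our goal is a tail bound on $K$.

\subsection{A progress measure}

For a finite-dimensional Hilbert space $\Hil$, let $L(\Hil)$ be the space of functions $\phi:S_n\to\Hil$ with inner product $\ip g\phi=\E_x\ip{g(x)}{\phi(x)}$. A permutation $\pi$ of the positions acts unitarily by $(\pi\phi)(x)=\phi(x\circ\pi)$. Operators that depend on $x$ act pointwise; for instance $(O\phi)(x)=O_x\phi(x)$.

Let $V(\Hil)\subseteq L(\Hil)$ consist of the functions that depend only on $x_1,\ldots,x_m$, and let $P$ be the orthogonal projector onto it. We omit $\Hil$ when it is clear. After deferring measurements, the state of a query algorithm is a unit vector in $V$.

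Let $\tau_i$ be the transposition $(i\ \ m{+}1)$, which puts $x_*$ in place of $x_i$. Define the self-adjoint operators
\[
B=\sum_{i=1}^m(\tau_i-I)=J_{m+1}-mI\quad\text{on }L,\qquad\qquad\Gamma=PB^2P\quad\text{on }V.
\]
Thus $\ip\phi{\Gamma\phi}=\norm{B\phi}^2$ for $\phi\in V$. To see why this measures erasure, consider the parts of $\tau_1\phi,\ldots,\tau_m\phi$ in which some register holds $x_*$. If the state also holds the index of that point, these parts are orthogonal. If the index has been erased, they add up coherently.

Our first claim limits the effect of a query. Its proof is a variant of the hybrid argument~\cite{BBBV97}.

\begin{claim}\label{cl:query}
For all $g,\phi\in V$ we have $|\ip g{[\Gamma,O]\phi}|\leq2\big(\norm{Bg}\norm\phi+\norm g\norm{B\phi}\big)$.
\end{claim}

\begin{proof}
For every $\psi\in L$,
\[
([B,O]\psi)(x)=\sum_{i=1}^m(O_{x\circ\tau_i}-O_x)\psi(x\circ\tau_i)=\sum_{i=1}^m\big(\ket i\bra i\otimes(U_{x_*}-U_{x_i})\big)\psi(x\circ\tau_i).
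\]
The $m$ terms are orthogonal, and each $x\circ\tau_i$ is uniformly distributed. Hence
\[
\norm{[B,O]\psi}^2\leq4\sum_{i=1}^m\norm{(\ket i\bra i\otimes I)\psi}^2\leq4\norm\psi^2 .
\]
Since $O$ and $O^\dagger$ preserve $V$, we have $\ip g{[\Gamma,O]\phi}=\ip g{[B^2,O]\phi}=\ip{Bg}{[B,O]\phi}+\ip g{[B,O]B\phi}$. The claim follows.
\end{proof}

Next we relate $B$ to the tests. Suppose $r\leq N$ output registers are present. For $z\in[n]$ define
\[
a_zv=\sum_{j=1}^r(\bra z_j\,v)\otimes\ket j .
\]
This map deletes an output register that holds $z$, and records its position in a new workspace register. Note that $a_z^\dagger a_z$ counts the output registers that hold $z$, so $\sum_za_z^\dagger a_z=rI$. Let $A=\sum_{i=1}^ma_{x_i}$, so that $Av=\sqrt m\sum_j(\bra{u_x}_j\,v)\otimes\ket j$. We write $A^\ell$ for $\ell$ successive deletions. Different sequences of deleted registers leave orthogonal records, so the final state $\phi$ of the algorithm satisfies
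\begin{equation}\label{eq:factorial}
\norm{A^\ell\phi}^2=m^\ell\,\E[K(K-1)\cdots(K-\ell+1)]\qquad\text{for }\ell\leq N.
\end{equation}

\begin{claim}\label{cl:delete}
Let $\phi\in V$ have $r\leq N$ output registers, and let $g\in V$ take values in the same space as $A\phi$. Then
\[
|\ip g{A\phi}|\leq\norm{Bg}\norm\phi+\norm g\norm{B\phi}+\left(\tfrac32N+m\sqrt{2N/n}\right)\norm g\norm\phi .
\]
\end{claim}

\begin{proof}
Let $Q_z$ project onto the states in which none of the $r-1$ remaining output registers holds $z$. Then $\norm{Q_za_zv}^2$ is the weight of $v$ on states with exactly one output register equal to $z$, so $\norm{Q_za_z}\leq1$. Abbreviate $a=a_{x_*}$ and $Q=Q_{x_*}$.

Given the sample, $x_*$ is uniform over $n-m$ points, and $\phi$ and $g$ do not depend on it. Since $\sum_za_z^\dagger a_z\preceq NI$ and $\sum_z(I-Q_z)\preceq NI$, we get
\begin{equation}\label{eq:outside}
\norm{a\phi}^2\leq\frac N{n-m}\norm\phi^2,\qquad\norm{g-Qg}^2\leq\frac N{n-m}\norm g^2 .
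\end{equation}
Using $\tau_i(a_{x_i}\phi)=a\tau_i\phi$ and $\sum_i\tau_i=B+mI$, we can write
\[
\ip g{A\phi}=\sum_{i=1}^m\ip{\tau_ig}{a\tau_i\phi}=\sum_{i=1}^m\ip{\tau_ig-Qg}{a\tau_i\phi}+\ip g{QaB\phi}+m\ip g{Qa\phi}.
\]
In absolute value, the second term is at most $\norm g\norm{B\phi}$. The third is at most $m\sqrt{2N/n}\norm g\norm\phi$, by~\eqref{eq:outside} and $n\geq2m$.

For the first term, the sample points are distinct, so $\sum_i\norm{a\tau_i\phi}^2=\sum_i\norm{a_{x_i}\phi}^2\leq N\norm\phi^2$. Also $\sum_i\norm{\tau_ig-g}^2=-2\ip g{Bg}\leq2\norm g\norm{Bg}$, and $m\norm{g-Qg}^2\leq N\norm g^2$ by~\eqref{eq:outside}. By Cauchy--Schwarz and the triangle inequality, the first term is at most
\[
\left(\sqrt{2\norm g\norm{Bg}}+\sqrt N\norm g\right)\sqrt N\norm\phi\leq\left(\norm{Bg}+\tfrac32N\norm g\right)\norm\phi.\qedhere
\]
\end{proof}

\subsection{Controlling high moments}

For an exponential tail we need versions of these two claims for high powers of $\Gamma$. They will follow from the fact that neither a query nor a deletion can move far in the spectrum of $\Gamma$. Call an operator $X:V(\Hil)\to V(\Hil')$ \emph{banded} if $\ip g{X\phi}=0$ whenever $g$ and $\phi$ are eigenvectors of $\Gamma$ whose eigenvalues differ by more than $16m$.

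\begin{claim}\label{cl:banded}
Every operator of the form $(X\phi)(x)=\sum_{i=1}^mX_i(x_i)\phi(x)$ is banded. Consequently $O$, $[\Gamma,O]$ and $A$ are banded.
\end{claim}

\begin{proof}
Let $w(t)=t(t-n-m+1)$ and $\Lambda_r=\sum_{a=1}^rw(J_a)$. By Theorem~\ref{th:jm}(a), the self-adjoint operators $\Lambda_n$ and $\Lambda_m$ commute with each other. Both commute with the permutations of $\{m+1,\ldots,n\}$, so both preserve $V$.

We first express $\Gamma$ through them. Let $a=m+1+j$ with $0\leq j<n-m$, and let $\pi$ exchange $m+1$ and $a$ (the identity if $j=0$). Permutations of the last $n-m$ positions fix every $\phi\in V$, so $J_a\phi=\pi(B+m+j)\phi$. Since $w$ is quadratic, it follows that
\[
Pw(J_a)P=Pw(B+m+j)P=P\big(B^2+(2j+m-n+1)B+\text{const}\big)P .
\]
The coefficients of $B$ sum to zero over $j$. Hence
\begin{equation}\label{eq:central}
\Lambda_n-\Lambda_m=(n-m)\Gamma+\text{const}\qquad\text{on }V.
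\end{equation}

Let $\widehat V\subseteq L$ be the span of all translates $\pi V$ with $\pi\in S_n$. By Theorem~\ref{th:jm}(c), each irreducible representation in $\widehat V$ has at most $m$ boxes below its first row. By Theorem~\ref{th:jm}(b), the eigenvalues of $J_n$ on $\widehat V$ lie in $[-m,m]\cup[n-m-1,n-1]$. Those of $J_m$ lie in $[-m,m]$. On both intervals $|w|\leq2nm$, because $n\geq2m$.

Now fix $i\leq m$ and $r\in\{m,n\}$. Let $\pi$ exchange $i$ and $r$, and set $\Lambda'=\pi\Lambda_{r-1}\pi$. Since $\Lambda_r$ commutes with $S_r$, it commutes with $\Lambda'$, and $\Lambda_r-\Lambda'=\pi w(J_r)\pi$. This difference has norm at most $2nm$ on $\widehat V$. So an eigenvector of $\Lambda_r$ in $V$ with eigenvalue $\xi$ is a sum of eigenvectors of $\Lambda'$ with eigenvalues within $2nm$ of $\xi$. All permutations occurring in $\Lambda'$ fix $i$, so $\Lambda'$ commutes with multiplication by $X_i(x_i)$. Therefore $X_i(x_i)$ has no matrix elements between eigenvectors of $\Lambda_r$ in $V$ whose eigenvalues differ by more than $4nm$.\footnote{This step resembles the argument that a local operator changes the energy of a commuting local Hamiltonian by a bounded amount; see~\cite{AKL16}.}

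Finally, take a basis of $V$ consisting of joint eigenvectors of $\Lambda_n$ and $\Lambda_m$. By~\eqref{eq:central} these are eigenvectors of $\Gamma$, and $X$ connects two of them only if their $\Gamma$-eigenvalues differ by at most $8nm/(n-m)\leq16m$. The operators $O$ and $A$ have the stated form, and in this basis $[\Gamma,O]$ has a zero entry wherever $O$ does.
\end{proof}

Fix an integer $p\geq1$, and define
\[
b=16pm+3N^2+2m^2N/n,\qquad H=\Gamma+bI .
\]

\begin{claim}\label{cl:powers}
Let $X$ be $[\Gamma,O]$ or $A$. Then $\norm{H^\alpha X\phi}\leq90\norm{H^{\alpha+1/2}\phi}$ for all $\phi\in V$ and $0\leq\alpha\leq p-1/2$.
\end{claim}

\begin{proof}
For $g\in V$, both $\norm{Bg}$ and $\sqrt b\norm g$ are at most $\norm{H^{1/2}g}$. Also $\frac32N+m\sqrt{2N/n}\leq2\sqrt b$. So for either choice of $X$, Claims~\ref{cl:query} and~\ref{cl:delete} give
\[
|\ip g{X\phi}|\leq2\big(\norm{H^{1/2}g}\norm\phi+\norm g\norm{H^{1/2}\phi}\big).
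\]
For $\ell\geq0$ let $\eta_\ell=b+16m\ell$, and let $\Pi_\ell$ be the spectral projector of $H$ for the interval $[\eta_\ell,\eta_{\ell+1})$. By Claim~\ref{cl:banded}, $\Pi_{\ell'}X\Pi_\ell=0$ unless $|\ell-\ell'|\leq1$. In that case the last inequality gives $\norm{\Pi_{\ell'}X\Pi_\ell}\leq4\sqrt{\eta_{\ell+2}}$, and hence
\[
\norm{\Pi_{\ell'}H^\alpha XH^{-\alpha-1/2}\Pi_\ell}\leq4\left(\frac{\eta_{\ell+2}}{\eta_\ell}\right)^{\alpha+1/2}\leq4(1+2/p)^p\leq4e^2 .
\]
An operator with three block diagonals, each of norm at most $4e^2$, has norm at most $12e^2<90$.
\end{proof}

\begin{theorem}\label{th:tail}
There is an absolute constant $C_0$ such that the following holds. Let $n\geq2m$. Suppose an algorithm makes at most $q$ queries to $m$ uniformly random distinct points of $[n]$, labeled by a fixed target, and outputs $N$ registers. Let $\mu=(q^2+N^2)/m+Nm/n$. Then the number $K$ of registers that pass the test against $\ket{u_x}$ satisfies
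\[
\Pr[K\geq k]\leq e^{-k/C_0}\qquad\text{for all }k\geq C_0(1+\mu).
\]
The probability is over the points and the measurements.
\end{theorem}

\begin{proof}
Let $\phi_t$ be the state after $t$ queries, and $\beta_t=\norm{H^p\phi_t}^{1/(2p)}$. The unitaries between queries do not depend on $x$, so they commute with $H$ and leave $\beta_t$ unchanged. The initial state is a constant function, so $\Gamma\phi_0=0$ and $\beta_0=\sqrt b$. We have
\[
H^pO-OH^p=\sum_{j=0}^{p-1}H^j[\Gamma,O]H^{p-1-j}.
\]
Apply Claim~\ref{cl:powers} to each term, and then Jensen's inequality to the spectral distribution of $H$ in the unit vector $\phi_t$. This gives
\[
\beta_{t+1}^{2p}\leq\beta_t^{2p}+90p\norm{H^{p-1/2}\phi_t}\leq\beta_t^{2p}+90p\,\beta_t^{2p-1}\leq(\beta_t+45)^{2p}.
\]
Hence the final state $\phi$ has $\norm{H^p\phi}\leq(\sqrt b+45q)^{2p}$.

If $2p\leq N$, then Claim~\ref{cl:powers} with $X=A$ and $\alpha=0,\frac12,\ldots,p-\frac12$ gives $\norm{A^{2p}\phi}\leq90^{2p}\norm{H^p\phi}$. By~\eqref{eq:factorial},
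\[
\E[K(K-1)\cdots(K-2p+1)]\leq\left(\frac{90^2(\sqrt b+45q)^2}m\right)^{2p}\leq\big(C_1(p+\mu)\big)^{2p}
\]
for an absolute constant $C_1\geq1$. If $2p>N$, the left side is zero and the bound holds as well.

Set $C_0=8eC_1$ and $p=\lfloor2k/C_0\rfloor$. For $k\geq C_0(1+\mu)$ we have $p\geq k/C_0\geq1+\mu$ and $2p\leq k/2$. Markov's inequality now gives
\[
\Pr[K\geq k]\leq\left(\frac{2C_1p}{k/2}\right)^{2p}\leq e^{-2p}\leq e^{-k/C_0}.\qedhere
\]
\end{proof}

\subsection{The cost of quantum examples}

From now on, $c>0$ is a constant that is sufficiently small in terms of $C_0$, and $C$ is a constant that is sufficiently large in terms of $c$. We write $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$ for the fidelity.

\begin{theorem}\label{th:examples}
Let $0<\kappa\leq1$, $n\geq Cm/\kappa$ and $C/\kappa\leq N\leq c\kappa m$, and fix any target $f$. Let $\rho_x$ be the output of an algorithm that makes at most $c\sqrt{\kappa Nm}$ queries. For each $x$, let $\sigma_x$ be any mixture of states $\ket{D^1}\otimes\cdots\otimes\ket{D^N}$ in which all $D^j$ are $\kappa$-smooth. Then $\E_xF(\rho_x,\sigma_x)\leq e^{-c\kappa N}$.
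\end{theorem}

\begin{proof}
Uncompute the labels using $f$, and test each register against $\ket{u_x}$. Let $k=\kappa N/2$. The assumptions give $1+\mu\leq(2/C+c^2+c)\kappa N\leq k/C_0$, so Theorem~\ref{th:tail} gives $\E_x\Pr_{\rho_x}[K\geq k]\leq e^{-k/C_0}$.

In each product state of the mixture $\sigma_x$ the tests are independent, and by~\eqref{eq:overlap} each passes with probability at least $\kappa$. So $\Pr_{\sigma_x}[K<k]\leq e^{-\kappa N/8}$. Measurements cannot decrease fidelity, and therefore
\[
F(\rho_x,\sigma_x)\leq\left(\sqrt{\Pr\nolimits_{\rho_x}[K\geq k]}+\sqrt{\Pr\nolimits_{\sigma_x}[K<k]}\right)^2 .
\]
The expectation of the right side is at most $2e^{-\kappa N/(2C_0)}+2e^{-\kappa N/8}\leq e^{-c\kappa N}$.
\end{proof}

The boosters of~\cite{IdW20,ACNW25} start by preparing $W$ examples of the uniform distribution. Taking $\kappa=1$ shows that this needs $\Omega(\sqrt{Wm})$ queries when $C\leq W\leq cm$ and $n\geq Cm$. The same holds for the expected number of queries of an exact procedure, since stopping it at twice its expectation leaves fidelity at least $1/2$. It also holds for exact preparation from an i.i.d.\ uniform sample with $n\geq m^2$, since such a sample consists of distinct points with probability at least $1/2$.

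The query bound in Theorem~\ref{th:examples} is optimal, by the next claim with $s=\lceil\kappa m\rceil$.

\begin{claim}\label{cl:prepare}
For any $s$ given indices, $N$ quantum examples of the uniform distribution on those indices can be prepared exactly with $O(\sqrt{Ns})$ queries.
\end{claim}

\begin{proof}
If $N\geq s$, read all $s$ entries. Otherwise put $N$ index registers in uniform superposition and query each of them. Call an index \emph{marked} if its point occurs in one of the $N$ answer registers. At most $N$ indices are marked.

We find them all by a standard method (cf.~\cite{BCWZ99}). For $t=N,N-1,\ldots,1$, run the search of Theorem~\ref{th:search} with parameter $t$, check its result with a query, and if it is marked, record and unmark it. By induction, at most $t$ marked indices remain before the run with parameter $t$, and none remain at the end. This takes $\sum_{t\leq N}O(\sqrt{s/t})=O(\sqrt{Ns})$ queries.

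The points are distinct, so this procedure computes the contents of the index registers from the answer registers with certainty. Run it coherently, XOR its result into the index registers to clear them, and run it backwards.
\end{proof}

\section{Smooth quantum boosting}

\subsection{The lower bound}

Theorem~\ref{th:examples} does not by itself bound the cost of boosting, because a booster need not feed proper examples to its weak learner. We therefore construct a weak learner that checks its input.

Assume that $0<\gamma\leq1/4$, $0<\kappa\leq1$, and
\begin{equation}\label{eq:range}
n\geq Cm/\kappa,\qquad C\ln(1/\gamma)/\kappa\leq W\leq c\kappa\gamma^2m .
\end{equation}
A \emph{noisy copy} of $f$ is a hypothesis that agrees with $f$ on each point independently with probability $1/2+2\gamma$. Let $\ket+$ be the uniform superposition of the two labels. The weak learner $\mathcal W_{x,f}$ works as follows.
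\begin{enumerate}
\item Test each of the $W$ input registers against $\ket{u_x}\ket+$.
\item If at least $\kappa W/4$ tests pass, \emph{accept} and return a fresh noisy copy of $f$.
\item Otherwise \emph{reject} and return the constant hypothesis~$1$.
\end{enumerate}
The tests do not depend on $f$, so the weak learner reveals the target only through the noisy copies.

\begin{claim}\label{cl:valid}
For all $x$ and $f$, $\mathcal W_{x,f}$ is a $(\gamma,\kappa,W)$-weak learner for the sample $((x_i,f(x_i)))_{i\leq m}$.
\end{claim}

\begin{proof}
Let $D$ be $\kappa$-smooth. By~\eqref{eq:overlap}, each copy of $\ket D$ passes with probability at least $\kappa/2$. So the learner rejects with probability at most $e^{-\kappa W/16}$. A noisy copy has expected error $1/2-2\gamma$ under $D$. By Hoeffding's bound, its error exceeds $1/2-\gamma$ with probability at most $\exp(-2\gamma^2/\sum_iD_i^2)\leq e^{-2\gamma^2\kappa m}\leq e^{-2W}$. The total failure probability is at most $2e^{-\kappa W/16}\leq\gamma^2/1000$.
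\end{proof}

Now choose $x$ and $f$ independently and uniformly at random. Consider an algorithm that is stopped before it exceeds
\[
q=\left\lfloor c\sqrt{\kappa Wm}/\gamma\right\rfloor\ \text{ queries}\qquad\text{or}\qquad R=\left\lfloor e^{c\kappa W}\right\rfloor\ \text{ calls to }\mathcal W_{x,f}.
\]
We may draw the noisy copies $h_1,h_2,\ldots$ in advance, and let the $t$-th accepted call return $h_t$. Let $T=\lceil1/(1000\gamma^2)\rceil$, so that $T\leq1/\gamma^2$. We show that the algorithm is unlikely to obtain $T$ noisy copies, and that fewer are not enough.

\begin{claim}\label{cl:few}
The probability that at least $T$ calls are accepted is at most $1/10$.
\end{claim}

\begin{proof}
Condition on $f$ and the noisy copies; these are independent of $x$. Theorem~\ref{th:tail} does not apply directly, because the learner's answers reveal information about $x$. We deal with this by a union bound over the answers.

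Fix $E\subseteq[R]$ with $|E|=T$. Let $\mathcal A_E$ simulate the algorithm without performing any tests. It answers the calls numbered by $E$ with $h_1,\ldots,h_T$, answers all other calls with the constant hypothesis, and stores all submitted registers. It outputs the $N=WT$ registers submitted in the calls of $E$, with fixed states in place of calls that were never made. Then $\mathcal A_E$ is an ordinary $q$-query algorithm.

Consider the real event that the first $T$ accepted calls are exactly those in $E$. Submitted registers are never touched again, so their tests can be postponed. The probability of the event therefore equals the probability that $\mathcal A_E$ simulates at least $\max E$ calls and that, when the first $\max E$ batches are tested at the end, exactly those in $E$ are accepted. This requires at least $k=\kappa N/4$ output registers to pass the test against $\ket{u_x}\ket+$. That test can be done by testing the point against $\ket{u_x}$ and the label against $\ket+$. So the probability is at most $\Pr[K\geq k]$ for $\mathcal A_E$, where the label qubits count as workspace.

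We have $q^2/m\leq1000c^2\kappa N$ and, by~\eqref{eq:range}, $N\leq W/\gamma^2\leq c\kappa m$. Hence
\[
1+\mu\leq(2/C+1000c^2+c)\kappa N\leq k/C_0,
\]
and Theorem~\ref{th:tail} gives $\Pr[K\geq k]\leq e^{-\kappa WT/(4C_0)}$. There are at most $R^T\leq e^{c\kappa WT}$ sets $E$. The total probability is at most $e^{-\kappa WT/(8C_0)}\leq1/10$.
\end{proof}

\begin{claim}\label{cl:useless}
The probability that fewer than $T$ calls are accepted and the output errs on at most $m/3$ examples is at most $e^{-m/100}$.
\end{claim}

\begin{proof}
Condition on $x$, and abort the run at the $T$-th accepted call. The tests are now fixed measurements. So the run is an algorithm that receives $h_1,\ldots,h_{T-1}$ and makes $q$ queries to the uniformly random label vector $y\in\{-1,1\}^m$. By~\eqref{eq:range}, $q\leq m/1000$.

First consider a reference experiment in which the $h_t$ are uniformly random and independent of $y$. We count dimensions as in~\cite{FGGS99}. Fix the $h_t$. The final pure state $\phi_y$ is a vector-valued polynomial of degree at most $q$ in $y$. Hence all $\phi_y$ lie in one subspace of dimension at most $\sum_{j\leq q}\binom mj\leq e^{0.008m}$. Let $\Pi$ project onto that subspace, and let $\{G_h\}$ be the elements of the final measurement that output a hypothesis. Then $\ip{\phi_y}{G_h\phi_y}\leq\mathrm{Tr}(G_h\Pi)$. By Hoeffding's bound, each $h$ has at most $m/3$ errors for at most an $e^{-m/18}$ fraction of all $y$. So the success probability in the reference experiment is at most
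\[
e^{-m/18}\sum_h\mathrm{Tr}(G_h\Pi)\leq e^{-m/18+0.008m}.
\]

The true distribution of $(y,h_1,\ldots,h_{T-1})$ has density $\prod_{t<T}\prod_{i\leq m}(1+4\gamma y_ih_t(x_i))$ relative to the reference distribution. Under the latter, this density has second moment $(1+16\gamma^2)^{m(T-1)}\leq e^{0.016m}$. By Cauchy--Schwarz, the true success probability is at most $e^{(0.024-1/18)m/2}\leq e^{-m/100}$.
\end{proof}

Condition~\eqref{eq:range} forces $m$ to be large. By Claims~\ref{cl:few} and~\ref{cl:useless}, the algorithm succeeds with probability at most $1/10+e^{-m/100}<2/3$ on average over $x$ and $f$. By Claim~\ref{cl:valid}, all these instances are legal. This proves:

\begin{theorem}\label{th:lower}
Let $0<\gamma\leq1/4$, $0<\kappa\leq1$, $n\geq Cm/\kappa$ and $C\ln(1/\gamma)/\kappa\leq W\leq c\kappa\gamma^2m$. Every booster for $(\gamma,\kappa,W)$-weak learners that makes at most $e^{c\kappa W}$ calls makes more than $c\sqrt{\kappa Wm}/\gamma$ queries to the sample.
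\end{theorem}

If moreover $\kappa W\geq C\ln m$, then $e^{c\kappa W}\geq m$. In that case the bound holds for the total number of queries and calls of every booster.

\subsection{A matching booster}

The cost of erasure grows with the square root of both the support size and the number of examples. So we work on a small random subsample, and we prepare the examples for all iterations in one batch. Let $\gamma\leq1/4$ and $\kappa\leq1/16$, and set
\[
T=\lceil48/\gamma^2\rceil,\qquad s=\min\left\{m,\ \lceil16\kappa m+CWT\ln(WT)\rceil\right\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Batched Quantum SmoothBoost}
\begin{enumerate}
\item Choose a uniformly random sequence of $s$ distinct indices, and let $S'$ be the corresponding subsample. Define $M^t$, $\overline M^t$ and $D^t$ on $S'$ as in Theorem~\ref{th:smoothboost}.
\item Prepare a stock of $1600WT$ uniform quantum examples on $S'$, using Claim~\ref{cl:prepare}.
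\item For $t=1,\ldots,T$:
\begin{enumerate}
\item Estimate $\overline M^t$ to within $1/32$, with failure probability at most $1/(100T)$, from $O(\log T)$ random entries of $S'$.
\item If the estimate is below $3/32$, output $\sign(h_1+\cdots+h_{t-1})$ and stop.
\item Take an example from the stock. Controlled on its content $(x,y)$, rotate a new qubit so that $\ket1$ has amplitude $\sqrt{M^t(x,y)}$. Measure that qubit, and keep the example if the outcome is~$1$. Repeat until $W$ examples are kept; abort if the stock runs out.
\item Call the weak learner on these $W$ examples to obtain $h_t$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

Step 3(c) makes no queries. Each attempt succeeds with probability $\overline M^t$, and then yields exactly $\ket{D^t}$.

\begin{claim}\label{cl:train}
With probability at least $0.93$, Algorithm~1 outputs a hypothesis with error at most $1/8$ on~$S'$.
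\end{claim}

\begin{proof}
Call an iteration \emph{dense} if $\overline M^t\geq1/16$. In a dense iteration $D^t_i\leq16/s\leq1/(\kappa m)$, so $D^t$ is $\kappa$-smooth on $S$. We exclude three events. Some estimate is inaccurate with probability at most $0.01$. The weak learner fails in some dense iteration with probability at most $T\gamma^2/1000\leq0.05$. The stock runs out in a dense iteration with probability at most $0.01$, by Markov's inequality, since the dense iterations use at most $16WT$ examples in expectation.

Outside these events, every iteration that gets past Step 3(b) is dense. By Theorem~\ref{th:smoothboost} there are fewer than $48/\gamma^2$ such iterations. So the algorithm stops at some $t\leq T$. At that point $\overline M^t<1/8$, and this bounds the error on $S'$.
\end{proof}

It remains to pass from $S'$ to $S$. We have assumed nothing about the hypothesis class, and each quantum example depends on all of $S'$. A compression argument applies nevertheless.

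\begin{claim}\label{cl:generalize}
The probability that Algorithm~1 outputs a hypothesis with error at most $1/8$ on $S'$ and error above $1/3$ on $S$ is at most $0.01$.
\end{claim}

\begin{proof}
We may assume $s<m$, so that $s\geq CWT\ln(WT)\geq24WT$. Let $\{E_h\}$ be the weak learner's POVM. For $v\in[s]^W$, let $\ket{z_v}$ be the basis state listing the entries of $S'$ at positions $v$. The state $\ket{D^r}^{\otimes W}$ lies in the span of the orthonormal states $\ket{z_v}$, so its density matrix is at most $\sum_v\ket{z_v}\bra{z_v}$. Given $S'$, the probability that the first $t$ calls take place and return $h_1,\ldots,h_t$ is therefore at most
\[
\sum_{v_1,\ldots,v_t\in[s]^W}\ \prod_{r=1}^t\bra{z_{v_r}}E_{h_r}\ket{z_{v_r}}.
\]

Fix $t\leq T$ and $v_1,\ldots,v_t$. The product describes an experiment in which the hypotheses are generated from at most $WT$ fixed positions of $S'$. In that experiment, condition on the entries at those positions and on the hypotheses. The other entries of $S'$, at least $23s/24$ of them, are drawn uniformly without replacement from the rest of $S$.

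Suppose $\sign(h_1+\cdots+h_t)$ has error above $1/3$ on $S$. Then its error on the rest of $S$ is at least $1/3-WT/m\geq7/24$. To have error at most $1/8$ on $S'$, it needs error at most $3/23$ on the other entries of $S'$. By Hoeffding's bound this has probability at most $e^{-s/30}$. Summing over $t$ and $v_1,\ldots,v_t$ gives at most $Ts^{WT}e^{-s/30}\leq0.01$, by our choice of $s$.
\end{proof}

Step 2 makes $O(\sqrt{WTs})$ queries, and the estimates make $O(T\log T)$ more. Together with Claims~\ref{cl:train} and~\ref{cl:generalize}, this gives:

\begin{theorem}\label{th:upper}
Let $0<\gamma\leq1/4$ and $0<\kappa\leq1/16$. On samples of $m$ distinct points, Algorithm~1 is a booster for $(\gamma,\kappa,W)$-weak learners. It makes $O(1/\gamma^2)$ calls and
\[
O\left(\frac{\sqrt{\kappa Wm}}\gamma+\frac W{\gamma^2}\log\frac W\gamma\right)
\]
queries to the sample.
\end{theorem}

The first term dominates when $W\ln^2(W/\gamma)\leq c\kappa\gamma^2m$. The number of calls is below $e^{c\kappa W}$ when $\kappa W\geq C\ln(1/\gamma)$. Under these conditions and $n\geq Cm/\kappa$, Theorems~\ref{th:lower} and~\ref{th:upper} match, which proves~\eqref{eq:main}. For a weak learner that works on all distributions, taking $\kappa=\min\{1/m,1/16\}$ gives $\tilde O(W/\gamma^2)$ queries.

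\section{Future work}

\begin{itemize}
\item We fixed the final error at $1/3$. How does the query complexity depend on a general error $\varepsilon$, in particular when $\kappa$ is proportional to $\varepsilon$?
\item Our weak learners are measurements. Does Theorem~\ref{th:lower} survive if the booster can apply a unitary implementation of the weak learner and its inverse? The proof of Claim~\ref{cl:few} uses that submitted registers are never returned.
\item The hard weak learner is an oracle tailored to the set of sample points. Is there a natural, efficient weak learner with the same effect under a computational assumption?
\item Theorem~\ref{th:upper} counts queries and calls only. What is the optimal number of gates and hypothesis evaluations for smooth quantum boosting once erasure is paid for?
\end{itemize}

\end{document}
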